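# The Price of Clipping-Free Nash Equilibrium Seeking: Optimal Bias Correction for Median-of-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means (MoM) gradient estimates need no threshold and resist outliers, but they are biased under asymmetric noise. This paper determines how much of that bias the two properties force. The noise has a finite $\delta$-th moment, $1<\delta\le2$, and $q=(\delta-1)/\delta$. With $m$ samples, MoM has worst-case bias at least of order $m^{-q}$. We show that the least bias of a location-scale equivariant, outlier-resistant estimator is of order $m^{-2q}$, and we find the whole bias–variance trade-off. It is attained by putting signed Chebyshev weights on the sorted block means. As a result, the minimax error of gradient-type Nash equilibrium seeking with such estimators is of order $(m\min\{m,\ln K\})^{-q}$ after $K$ iterations. For arbitrary algorithms that observe only such estimates, it is of order $(m\sqrt K)^{-q}$. Matching bounds are given for every number of tolerated outliers.

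## I. Introduction

In a stochastic non-cooperative game, each player minimizes an expected cost using sampled gradients. These samples can be heavy-tailed, as observed for attention models [2] and generative adversarial networks [3]. A common model assumes only a finite $\delta$-th moment with $1<\delta\le 2$. Write $q=(\delta-1)/\delta$. With $K$ batches of $m$ samples, the optimal distance to the solution is of order $(mK)^{-q}$, and tuned clipping attains it up to logarithms [2], [4]. Plain gradient play attains it in the $\delta$-th moment [5], but has no protection against outliers.

The authors in [1] proposed MoM for Nash equilibrium seeking, since it has no threshold and withstands corrupted samples. With batches of size proportional to $k^\beta$, they proved the almost sure squared error $O(\max\{k^{-1},(\ln k/k^\beta)^{2q}\})$. To reduce the bias under asymmetric noise, they mixed MoM with the sample mean. This gives up outlier resistance and does not improve their rate.

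The same bias limits other median-based methods. The medoid method of [8] requires symmetry, a reference gradient or growing batches, and the bounds in [7] contain a bias term. The authors in [6] reduced the bias by Gaussian smoothing, which introduces a scale parameter and, for infinite variance, uses structural assumptions on the density. In mean estimation, deviation bounds of order $m^{-q}$ are classical [9]–[11], and exact bias bounds are known for trimmed means [12]. Extrapolating the tail reduces the bias when the tail is a power law [13].

These works analyze particular estimators. We ask a different question: *among all estimators that are threshold-free and outlier-resistant, how small can the bias be, and how accurately can an equilibrium be found?* Our contributions are as follows.

(1) We determine the bias–variance trade-off of this class up to absolute constants. Every order-preserving estimator in the class, including MoM and trimmed means, has bias at least of order $m^{-q}$. Signed weights reduce it to order $m^{-2q}$, which is optimal.

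(2) We determine the minimax error of gradient-type methods that use such estimators. On the schedule of [1], our estimator gives the almost sure squared error $O((k^\beta\ln k)^{-2q})$. The logarithm moves to the denominator and the term $k^{-1}$ disappears.

(3) We determine the minimax rate of arbitrary algorithms that observe only such estimates. In particular, medians of three samples suffice to approach the exact equilibrium under asymmetric noise.

For one tolerated outlier, the optimal orders are as follows.

| Method | Distance to the equilibrium |
|---|---|
| Gradient play, order-preserving estimator | $m^{-q}$ |
| Gradient-type method, any estimator in the class | $(m\min\{m,\ln K\})^{-q}$ |
| Any algorithm, any estimator in the class | $(m\sqrt K)^{-q}$ |
| Unrestricted use of the samples (known) | $(mK)^{-q}$ |

Several tools come from other areas. Chebyshev polynomials give a logarithmic gain in support size estimation [14]. Majority polynomials are a standard amplification device [15], and polynomials with a high-order zero at an endpoint were studied in [16]. The lower bounds use the two-point laws of [9], [10] and a change of measure of the kind used in [17]. Section IV inverts the law of an order statistic, a method from auction econometrics whose slow rates were analyzed in [18].

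**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $u_+=\max\{u,0\}$. $\Pi_\Omega$ is the projection onto $\Omega$. $\mathrm{Bin}(n,p)$ is a binomial variable. $C_n$ is the Chebyshev polynomial, $C_n(\cos\vartheta)=\cos n\vartheta$. Order statistics are decreasing: $Y_{(1)}\ge Y_{(2)}\ge\cdots$.

## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i$ to minimize $J_i(x)=\mathbb E f_i(x,\xi_i)$. Let $\Omega=\prod_i\Omega_i$ and $F(x)=(\nabla_{x_i}J_i(x))_{i=1}^N$.

**Assumption 1.** Each $\Omega_i$ is a closed interval containing $0$. Each $J_i$ is continuously differentiable and convex in $x_i$.

**Assumption 2.** $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega$. We write $\kappa=L/\mu$.

**Assumption 3.** For all $i$ and $x\in\Omega$, the noise $\nabla_{x_i}f_i(x,\xi_i)-F_i(x)$ has mean zero and $\delta$-th absolute moment at most $\nu^\delta$, where $1<\delta\le2$.

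There is then a unique Nash equilibrium $x^*$, and $x^*=\Pi_\Omega[x^*-\alpha F(x^*)]$ for all $\alpha>0$. Algorithms start at $\mathbf x_0=0$. Let $\mathcal G$ be the class of such games with given $N,\mu,L,\delta,\nu$ and with $\|x^*\|\le R$.

At iteration $k$, player $i$ draws $m$ fresh i.i.d. gradients at $\mathbf x_k$ and forms $\hat g_{i,k}=T(g_{i,k}^1,\dots,g_{i,k}^m)$. The next definition formalizes the two advantages of MoM.

**Definition 1.** A *rule* is a measurable map $T:\mathbb R^m\to\mathbb R$ such that
$$T(\lambda z+c\mathbf 1)=\lambda T(z)+c\qquad\text{for all }\lambda>0,\ c\in\mathbb R.$$
It is *$r$-resistant* if, for every $z$, it is bounded on the vectors that differ from $z$ in at most $r$ entries. It is *order-preserving* if it is nondecreasing in each entry.

A rule thus has no preset center or radius. Throughout, $r\ge1$ and $m\ge2r+1$. For an $r$-resistant rule, letting $\lambda\to\infty$ gives
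$$T(z)=0\quad\text{whenever $z$ has at most $r$ nonzero entries.}\tag{1}$$

Let $Z$ have $m$ i.i.d. entries with $\mathbb EZ_1=0$ and $\mathbb E|Z_1|^\delta\le1$. Taking suprema over all such laws, define
$$\mathrm{Bias}(T)=\sup|\mathbb ET(Z)|,\qquad \mathrm{Rms}(T)=\sup\|T(Z)\|_{L^2}.$$
The bias is infinite if one of the expectations does not exist.

**Remark 1.** Assumptions 1–3 describe the model of [1], without compactness. MoM with $2r+1$ blocks is an $r$-resistant, order-preserving rule. So is the mean trimmed by $r$ samples at each end.

## III. Chebyshev-of-Means Nash Equilibrium Seeking

### A. Algorithm Design

Fix a parameter $t\ge0$, which sets the allowed growth of the variance. Let $n\ge2$ be the largest even integer such that
$$b:=2r(n-1)+1\le m,\qquad 128\,r(n-2)\le t.\tag{2}$$
Define the polynomials
$$\phi(p)=\frac{1-C_n(1-2p)}{2n^2p},\qquad A(u)=\Pr\{\mathrm{Bin}(2r,u)\ge r+1\},$$
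$$H(p)=p-pA(\phi(p))+(1-p)A(\phi(1-p)).\tag{3}$$
Since $\deg H\le b$, we can write $H(p)=\sum_{j=0}^bh_j\binom bjp^j(1-p)^{b-j}$. Put $w_j=h_j-h_{j-1}$. At iteration $k$, player $i$ performs four steps.

**Step 1: Sampling.** Draw $m$ gradients at $\mathbf x_k$.

**Step 2: Block averaging.** Form $b$ disjoint blocks of size $s=\lfloor m/b\rfloor$, with means $\bar g_1,\dots,\bar g_b$.

**Step 3: Signed aggregation.** Sort the block means and set $\hat g_{i,k}=\sum_{j=1}^bw_j\bar g_{(j)}$.

**Step 4: Projected step.** Set
$$x_{i,k+1}=\Pi_{\Omega_i}[x_{i,k}-\alpha_k\hat g_{i,k}].\tag{4}$$

We denote the map in Steps 2–3 by $T_{m,t}$. It depends on neither $\delta$ nor $\nu$.

### B. Key Lemmas

The first lemma collects the properties of the weights.

**Lemma 1.** The weights sum to one, satisfy $w_j=w_{b+1-j}$, and vanish for $j\le r$ and for $j>b-r$. Moreover,
$$|H(p)-p|\le2\min\{p,1-p,n^{-2}\},\qquad 0\le p\le1.\tag{5}$$
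For $n=2$, Step 3 is the median. For $n\ge4$, $\sum_j|w_j|\le e^{3b}$.

*Proof.* See Appendix A.

The second lemma turns (5) into a bound on the bias.

**Lemma 2.** Let $\mathbb E|Y|^\delta\le\sigma^\delta$ and $S(y)=\Pr\{Y>y\}$. For every $u>0$,
$$\int_{\mathbb R}\min\{S(y),1-S(y),u\}\,dy\le2\sigma u^q.$$

*Proof.* We may assume $u\le1$. The integral $\int_0^\infty\min\{S,u\}\,dy$ equals the integral over $[0,u]$ of the decreasing rearrangement of $Y_+$. By Hölder's inequality, it is at most $\sigma u^q$. The negative half-line is treated in the same way. ∎

The third lemma is the source of the lower bound on the bias. It is an elementary estimate for incomplete polynomials in the sense of [16].

**Lemma 3.** Let $U$ be a polynomial of degree at most $d$ with a zero of order at least $r$ at $0$, and let $0<\tau<1$. If $|U|\le2$ on $[\tau,1]$ and $|U(\tau)|\ge1/4$, then $\tau\ge(r/(13d))^2$.

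*Proof.* See Appendix B.

### C. Optimal Bias

Define
$$\Delta(m,t)=\left(\frac{r^2}{m\min\{m,\,r+t\}}\right)^{q}.\tag{6}$$
As $t$ grows from $0$, this decreases from $(r/m)^q$ to $(r/m)^{2q}$.

**Theorem 1 (Bias–Variance Trade-off).** Let $t\ge0$.

(i) $T_{m,t}$ is an $r$-resistant rule with
$$\mathrm{Bias}(T_{m,t})\le200\,\Delta(m,t),\qquad \mathrm{Rms}(T_{m,t})\le24\,e^{t/8}(r/m)^q.$$

(ii) Every $r$-resistant rule has $\mathrm{Bias}(T)\ge(r/m)^{2q}/1000$. If also $\mathrm{Rms}(T)\le e^t(r/m)^q$, then
$$\mathrm{Bias}(T)\ge\Delta(m,t)/1000.$$
For $\delta<2$ and $r=1$, the latter implication holds for every rule, resistant or not.

(iii) Every $r$-resistant, order-preserving rule has $\mathrm{Bias}(T)\ge(r/m)^q/10$.

*Proof.* See Appendix C.

**Remark 2.** The rule in (i) satisfies the hypothesis of (ii) with $t+4$ in place of $t$, and $\Delta(m,t+4)\ge\Delta(m,t)/\sqrt5$. The two bounds therefore match for all $m,r,t,\delta$. Since its weights are symmetric, $T_{m,t}$ is unbiased under symmetric noise, as MoM is.

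By comparison, the correction $(1-\eta)\,\mathrm{MoM}+\eta\,\mathrm{mean}$ of [1] multiplies the bias by $1-\eta$. For every $\eta>0$ it is not resistant, and its $\mathrm{Rms}$ is infinite when $\delta<2$.

### D. Convergence Rate

A *gradient-type method* is a recursion
$$x_{i,k+1}=\Pi_{\Omega_i}\Big[\sum_{l\le k}\big(a_{i,k,l}\,x_{i,l}-\alpha_{i,k,l}\,\hat g_{i,l}\big)\Big],\tag{7}$$
whose real coefficients and rules $T_{i,k}$ are fixed in advance. They may depend on $K$ and on all parameters of $\mathcal G$. This includes momentum, extragradient and optimistic methods, as well as iterate averaging. Batches smaller than $m$ are also included, because a rule may ignore samples.

**Theorem 2 (Minimax Error of Gradient-Type Methods).**

(i) Let $K\ge\kappa^4$, and run Steps 1–4 with $t=\ln K$ and $\alpha_k=1/(\mu\sqrt K)$. For every game in $\mathcal G$,
$$\|\mathbf x_K-x^*\|_{L^2}\le Re^{-\sqrt K/4}+410\,\frac{\sqrt N\nu}{\mu}\,\Delta(m,\ln K).$$

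(ii) For every $K\ge1$ and every gradient-type method with $r$-resistant rules,
$$\sup_{\mathcal G}\|\mathbf x_K-x^*\|_{L^2}\ge\min\Big\{\frac R2,\ \frac{\sqrt N\nu}{2000\,\mu}\,\Delta(m,\ln K)\Big\}.$$
For $\delta<2$, this bound with $r=1$ holds for all rules, resistant or not.

(iii) For the update (4) with $0\le\alpha_k\le1/\mu$ and $r$-resistant, order-preserving rules, (ii) holds with $(r/m)^q$ in place of $\Delta(m,\ln K)$.

*Proof.* See Appendix D.

The next theorem treats the schedule of [1] and also allows a fixed batch size.

**Theorem 3 (Almost Sure Convergence Rate).** Let Assumptions 1–3 hold. At iteration $k$, run Steps 1–4 with
$$m_k=c\lceil(k+1)^\beta\rceil,\qquad t_k=\ln(k+1),\qquad\alpha_k=\gamma/(k+1),$$
where $\beta\ge0$, $c\ge2r+1$ is an integer, and $\mu\gamma>2q\beta$. Then
$$\limsup_{k\to\infty}\frac{\|\mathbf x_k-x^*\|}{\Delta(m_k,t_k)}\le\frac{800\sqrt N\nu}{\mu-2q\beta/\gamma}\quad\text{a.s.}$$
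In particular, $\|\mathbf x_k-x^*\|^2=O((k^\beta\ln k)^{-2q})$ a.s. when $\beta>0$. When $\beta=0$, the limiting distance is at most $800\sqrt N(\nu/\mu)(r/c)^{2q}$.

*Proof.* See Appendix E.

**Remark 3.** For every $\beta>0$, this improves the squared error in Theorems 2 and 4 of [1] by a factor of order at least $(\ln k)^{4q}$. The gain is polynomial when $2q\beta>1$. By Theorem 2(ii), no gradient-type method with resistant rules has a smaller order of worst-case mean square error on this schedule.

## IV. Recovering the Equilibrium from Plain MoM Estimates

Theorem 2 shows that a fixed batch size leaves an error floor for every method of the form (7). We now allow *arbitrary algorithms*. Such an algorithm makes at most $K$ queries. It chooses the query points, the $r$-resistant rules and its output $\hat x$ from all earlier estimates and its own randomness. It does not see the individual samples.

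### A. Algorithm Design by Inversion

Let $G(p)=\Pr\{\mathrm{Bin}(2r+1,p)\ge r+1\}$, an increasing bijection of $[0,1]$. If a block mean has tail function $S$, then the median of $2r+1$ block means has tail function $G(S)$. The algorithm inverts this relation.

Put $\theta=1-1/(2\kappa^2)$ and $J=\lfloor K/2\rfloor$. Stage $j=1,\dots,J$ has three steps.

**Step 1: Repeated queries.** At the current point $x$, each player obtains $M=M_j:=\lceil K\theta^{J-j}/(4\kappa^2)\rceil$ MoM estimates $\hat g_1,\dots,\hat g_M$, each with $2r+1$ blocks.

**Step 2: Inversion.** Each player computes
$$\tilde g_i=\sum_{l=1}^M\Big[G^{-1}\Big(\frac lM\Big)-G^{-1}\Big(\frac{l-1}M\Big)\Big]\hat g_{(l)}.$$

**Step 3: Projected step.** Replace $x$ by $\Pi_\Omega[x-(\mu/L^2)\tilde g]$.

The output is the last point. The number of queries is $\sum_jM_j\le K/2+J\le K$.

### B. Convergence Rate for Arbitrary Algorithms

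**Lemma 4.** Under Assumption 3, for every fixed $x\in\Omega$ and $M\ge1$,
$$\|\tilde g_i-F_i(x)\|_{L^2}\le1536\,\nu\,(r/m)^qM^{-q/(r+1)}.$$

*Proof.* See Appendix F.

**Theorem 4 (Minimax Rate of Arbitrary Algorithms).** Let $\Gamma=\big(r/(mK^{1/(r+1)})\big)^q$.

(i) For every game in $\mathcal G$, the algorithm above satisfies
$$\|\hat x-x^*\|_{L^2}\le Re^{-\lfloor K/2\rfloor/(2\kappa^2)}+6000\,\kappa^{1/(r+1)}\frac{\sqrt N\nu}{\mu}\,\Gamma.$$

(ii) Every algorithm of the type described in this section satisfies
$$\sup_{\mathcal G}\|\hat x-x^*\|_{L^2}\ge\min\Big\{\frac R3,\ \frac{\sqrt N\nu}{12\mu}\,\Gamma\Big\}.$$

*Proof.* See Appendix G.

**Remark 4.** The noise terms match up to a constant times $\kappa^{1/(r+1)}$. Thus tolerating $r$ outliers per batch without a threshold divides the optimal exponent of $K$ by $r+1$. If $r\ge\ln K$, then $\Gamma$ and $\Delta(m,\ln K)$ are both of order $(r/m)^q$, and no processing improves the order of the MoM error. This explains the logarithm in [1], where the number of blocks at iteration $K$ is of order $\ln K$.

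**Remark 5.** Resistance is meant in the breakdown sense, and the convergence theorems concern uncorrupted samples. Signed weights keep the effect of $r$ corruptions finite, but can magnify it. The lower bounds are worst-case statements based on noise with rare jumps. They do not cover estimators that use a preset center or a scale carried between batches. The constants have not been optimized.

## V. Numerical Example

Take $r=1$, $n=4$ and $m=b=7$. Then $H(p)=p-p(1-p)(1-2p)^5$ and
$$(w_1,\dots,w_7)=\tfrac1{21}(0,\,11,\,-8,\,15,\,-8,\,11,\,0).$$

Let $\Omega_i=\mathbb R$ and let the sampled gradient be $x_i-X$, where $X$ is Bernoulli with mean $p$. The equilibrium action is $p$. With $\alpha_k=1/(k+1)$, the iterate (4) is a running average, so its almost sure limit is a polynomial in $p$. The table gives the distance from this limit to $p$, evaluated from the closed form.

| Rule | $p=0.05$ | $p=0.10$ | $p=0.25$ |
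|---|---|---|---|
| Median of seven samples | 0.0498 | 0.0973 | 0.1794 |
| Mean without the two extremes | 0.0403 | 0.0643 | 0.0733 |
| MoM, three blocks of two | 0.0367 | 0.0526 | 0.0410 |
| Chebyshev weights | 0.0280 | 0.0295 | 0.0059 |

## VI. Conclusions

Freedom from thresholds and resistance to $r$ outliers force a bias of order $(r/m)^{2q}$, the square of the MoM bias. Reaching it requires a rule that is not order-preserving, and the variance cost is exponential in $m$ for fixed $r$. Over polynomially many iterations, gradient-type methods therefore gain exactly a power of a logarithm, while nonlinear processing of MoM estimates gains a power of $K$. The sharp dependence on $\kappa$ in Theorem 4 and the trade-off under persistent attacks are not settled here.

## Appendix

### A. Proof of Lemma 1

For $p=\sin^2\vartheta$, we have $\phi(p)=\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. Hence $0\le\phi\le1$ on $[0,1]$ and $\phi(0)=1$. Since $n$ is even, $\phi(1)=0$ and
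$$p\phi(p)=(1-p)\phi(1-p)\le\min\{p,1-p,n^{-2}\}.$$
Markov's inequality gives $0\le A(u)\le2u$. Both $pA(\phi(p))$ and $(1-p)A(\phi(1-p))$ therefore lie in $[0,2p\phi(p)]$, which proves (5).

The polynomial $A$ vanishes to order $r+1$ at $0$, and $1-A$ vanishes to order $r$ at $1$. Thus $H(p)=O(p^{r+1})$ at $0$, so $h_0=\dots=h_r=0$. Also $H(1-p)=1-H(p)$, so $h_{b-j}=1-h_j$. The first three claims follow.

For $n=2$, we have $\phi(p)=1-p$ and
$$H(p)=p\Pr\{\mathrm{Bin}(2r,p)\ge r\}+(1-p)\Pr\{\mathrm{Bin}(2r,p)\ge r+1\}.$$
This equals $\Pr\{\mathrm{Bin}(2r+1,p)\ge r+1\}$, so $w_{r+1}=1$ and all other weights vanish.

For $n\ge4$, expand $H(p)=\sum_{l\le b}c_lC_l(1-2p)$. Since $|H|\le3/2$ on $[0,1]$, we have $|c_l|\le3$. The monomial coefficients of $C_l(1-2p)$ alternate in sign, so their absolute values sum to $C_l(3)\le6^l$. The monomial $p^l$ has degree-$b$ Bernstein coefficients $\binom jl/\binom bl\in[0,1]$. Therefore $|h_j|\le4\cdot6^b$. As $b\ge7$,
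$$\sum_j|w_j|\le8b\,6^b\le18^b\le e^{3b}.\qquad∎$$

### B. Proof of Lemma 3

Since $d\ge r$, we may assume $\tau\le1/32$. We use Bernstein's inequality [19, Ch. 4]: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|x\pm\sqrt{x^2-1}|^d$ at $x\in\mathbb C$. With $u=|x-1|$,
$$|x\pm\sqrt{x^2-1}|\le1+u+\sqrt{u(2+u)}=e^{\operatorname{arcosh}(1+u)}\le e^{\sqrt{2u}}.$$

The map $x=1+2(\tau-z)/(1-\tau)$ sends $[\tau,1]$ onto $[-1,1]$. On the circle $|z|=16\tau$ it gives $u\le34\tau/(1-\tau)\le36\tau$. Hence $|U(z)|\le2e^{9d\sqrt\tau}$ on this circle. The maximum principle for $U(z)/z^r$ yields
$$\tfrac14\le|U(\tau)|\le2\cdot16^{-r}e^{9d\sqrt\tau}.$$
Thus $e^{9d\sqrt\tau}\ge2^r$, and $\sqrt\tau\ge r\ln2/(9d)\ge r/(13d)$. ∎

### C. Proof of Theorem 1

**Part (i).** By Lemma 1, $T_{m,t}$ is a rule. After $r$ entries are changed, every order statistic with nonzero weight stays within the range of the original block means. The rule is therefore $r$-resistant.

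Let $Y_1,\dots,Y_b$ be the block means of $Z$, and let $S$ be their tail function. The von Bahr–Esseen inequality [20] gives $\mathbb E|Z_1+\dots+Z_s|^\delta\le2s$. Since $s\ge m/(2b)\ge m/(4rn)$,
$$\sigma:=(\mathbb E|Y_1|^\delta)^{1/\delta}\le2s^{-q}\le4(rn/m)^q.\tag{8}$$

Let $I(y)=\#\{l:Y_l>y\}$. Then $Y_{(j)}=\int(\mathbf 1\{I(y)\ge j\}-\mathbf 1\{y<0\})\,dy$, and so
$$\sum_jw_jY_{(j)}=\int\big(h_{I(y)}-\mathbf 1\{y<0\}\big)\,dy.\tag{9}$$
We have $\mathbb Eh_{I(y)}=H(S(y))$ and $\int(S(y)-\mathbf 1\{y<0\})\,dy=\mathbb EY_1=0$. Fubini's theorem applies because the order statistics are integrable. By (5), Lemma 2 and (8),
$$|\mathbb ET_{m,t}(Z)|=\Big|\int\big(H(S)-S\big)\,dy\Big|\le4\sigma n^{-2q}\le16\Big(\frac r{nm}\Big)^q.$$

Since $n+2$ violates (2), either $m\le2r(n+1)\le3rn$ or $t<128rn$. In both cases $\min\{m,r+t\}\le129rn$. The bias is thus at most $16\sqrt{129}\,\Delta(m,t)\le200\Delta(m,t)$.

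For the second moment we use pairs of blocks, in the spirit of the medoid bound in [8]. Let $Y^*$ be the $(r+1)$-th largest of the $|Y_l|$, and let $W=\sum_j|w_j|$. Then
$$|T_{m,t}(Z)|\le WY^*,\qquad \binom{r+1}2(Y^*)^2\le\sum_{j<l}|Y_j||Y_l|.$$
Independence gives $\|Y^*\|_{L^2}\le(b/r)\sigma\le2n\sigma$. Hence $\mathrm{Rms}(T_{m,t})\le8n^{3/2}W(r/m)^q$. For $n=2$, the factor $8n^{3/2}W$ is below $24$. For $n\ge4$, it is at most
$$8e^{4b}\le8e^{8rn}\le8e^{16r(n-2)}\le8e^{t/8}.$$

**Part (ii).** We may assume that the bias is finite. Fix any $B>\mathrm{Bias}(T)$ and put $p_0=(4B)^{1/q}$. Let $X$ have $m$ i.i.d. Bernoulli entries with mean $p$, and define $P(p)=\mathbb E_pT(X)$. By (1), $Q(p)=P(p)/p$ is a polynomial of degree less than $m$ with a zero of order at least $r$ at $0$.

The vector
$$Z=\tfrac12p^{-1/\delta}(X-p\mathbf 1)\tag{10}$$
has an admissible law, since $\mathbb E|X_1-p|^\delta\le2p$. By Definition 1, $T(Z)=\frac12p^{-1/\delta}(T(X)-p)$. Thus $|Q(p)-1|\le2Bp^{-q}$, and
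$$\tfrac12\le Q(p)\le\tfrac32\qquad\text{for }p_0\le p\le1.\tag{11}$$

Lemma 3 gives $p_0\ge(r/(13m))^2$, which is also true if $p_0\ge1$. As $B=p_0^q/4$ and $q\le1/2$, this proves the first claim. Put $\ell=r+t$. If $\ell>m/2$, the same inequality gives $p_0\ge r^2/(338\,m\min\{m,\ell\})$, which proves the second claim in that case.

Now let $\ell\le m/2$ and $a=\ell/m$. Apply the hypothesis on $\mathrm{Rms}(T)$ to (10) with $p=a$. Since $r/m\le a$,
$$\big(\mathbb E_a(T(X)-a)^2\big)^{1/2}\le2a^{1/\delta}e^ta^q=2ae^t.$$
For $z\in\mathbb C$, define
$$D_z=\prod_{j=1}^m\Big(\frac za\Big)^{X_j}\Big(\frac{1-z}{1-a}\Big)^{1-X_j}.$$
Direct calculation gives
$$P(z)-a=\mathbb E_a[(T(X)-a)D_z],\qquad\mathbb E_a|D_z|^2=\Big(1+\frac{|z-a|^2}{a(1-a)}\Big)^m.$$
On $|z|=2a$, the last quantity is at most $(1+18a)^m\le e^{18\ell}$. By the Cauchy–Schwarz inequality,
$$|Q(z)|\le\tfrac12+e^{t+9\ell}\le e^{10\ell}\qquad\text{for }|z|=2a.$$

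Let $Q_d$ be the Taylor polynomial of $Q$ at $0$ of degree $d=\lceil18\ell\rceil\le19\ell$. It still has a zero of order at least $r$ at $0$. By Cauchy's estimates,
$$|Q-Q_d|\le e^{10\ell}2^{-d}\le\tfrac14\qquad\text{on }[0,a].$$
If $p_0<a$, then (11) allows us to apply Lemma 3 to $U(u)=Q_d(au)$ with $\tau=p_0/a$. This gives
$$p_0\ge\frac{r^2}{247^2\,m\ell}.$$
The inequality is immediate if $p_0\ge a$. Hence $B\ge\Delta(m,t)/988$, and we let $B$ decrease to $\mathrm{Bias}(T)$.

Resistance was used only to show that $T$ vanishes on binary vectors with at most $r$ ones. Suppose that $\delta<2$ and $\mathrm{Rms}(T)<\infty$. For a coordinate vector $e_j$, (10) gives
$$\mathrm{Rms}(T)^2\ge\tfrac14p^{1-2/\delta}(1-p)^{m-1}(T(e_j)-p)^2.$$
Letting $p\to0$ forces $T(e_j)=0$. Every rule has $T(0)=0$, so the proof applies with $r=1$.

**Part (iii).** Keep the notation of (ii). It suffices to show $p_0\ge r/(6m)$, so assume $p_0\le r/m$. Let $c_j$ be the average of $T$ over binary vectors with $j$ ones. These numbers are nondecreasing in $j$ and vanish for $j\le r$.

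A binomial law with integer mean has that mean as a median [21]. For $j>r$, (11) therefore gives $c_j/2\le P(j/m)\le3j/(2m)$. Consequently $c_j\le3j(j-1)/(rm)$ for every $j$, and $P(p)\le3mp^2/r$. Taking $p=p_0$ in (11) yields $p_0\ge r/(6m)$. ∎

### D. Proof of Theorem 2

**Part (i).** Let $\mathcal F_k$ be the history before iteration $k$. Put
$$\epsilon_k=\hat g_k-F(\mathbf x_k),\qquad y_k=\mathbf x_k-x^*-\alpha_k\big(F(\mathbf x_k)-F(x^*)\big).$$
For $\alpha_k\le\mu/L^2$, Assumption 2 and the non-expansiveness of the projection give
$$\|\mathbf x_{k+1}-x^*\|\le\|y_k-\alpha_k\epsilon_k\|,\qquad\|y_k\|^2\le(1-\mu\alpha_k)\|\mathbf x_k-x^*\|^2.\tag{12}$$
By Theorem 1(i), applied conditionally to each player,
$$\begin{aligned}\|\mathbb E[\epsilon_k\mid\mathcal F_k]\|&\le B:=200\sqrt N\nu\,\Delta(m,t),\\ \mathbb E[\|\epsilon_k\|^2\mid\mathcal F_k]&\le\Sigma^2:=576N\nu^2e^{t/4}(r/m)^{2q}.\end{aligned}\tag{13}$$

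Let $V_k=\mathbb E\|\mathbf x_k-x^*\|^2$ and $\alpha=1/(\mu\sqrt K)\le\mu/L^2$. Expanding the square in (12) and using Young's inequality,
$$V_{k+1}\le(1-\mu\alpha/2)V_k+2\alpha B^2/\mu+\alpha^2\Sigma^2.$$
Hence
$$V_K\le R^2e^{-\sqrt K/2}+4B^2/\mu^2+2\alpha\Sigma^2/\mu.$$
Write $\Delta=\Delta(m,\ln K)$. Then $(r/m)^{2q}\le(1+\ln K)\Delta^2\le4K^{1/4}\Delta^2$. The last two terms thus sum to at most $(160000+4608)N\nu^2\Delta^2/\mu^2$, which proves (i).

**Part (ii).** Take $\Omega=\mathbb R^N$ and
$$f_i(x,\xi_i)=\tfrac\mu2(x_i-x_i^*)^2+\nu\xi_ix_i,$$
where $|x_i^*|\le R/\sqrt N$, $\mathbb E\xi_i=0$ and $\mathbb E|\xi_i|^\delta\le1$. These games belong to $\mathcal G$. The players are decoupled and their parameters can be chosen separately, so their worst-case mean square errors add.

Fix a player and drop the index. Let $\varepsilon$ be its worst-case $L^2$ error, and suppose that
$$\varepsilon<\min\Big\{\frac R{2\sqrt N},\ \frac{\nu\Delta}{2000\mu}\Big\}.$$
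If $Z^k$ is the $k$-th batch of $\xi$, then $\hat g_k=\mu(x_k-u_k)$ with $u_k=x^*-(\nu/\mu)T_k(Z^k)$. The recursion (7) is linear and starts at $0$. Therefore
$$x_K=\sum_{k<K}\lambda_ku_k,$$
where the real numbers $\lambda_k$ depend on neither $x^*$ nor the noise law.

Put $\Lambda=\sum_k\lambda_k$. Zero noise and $x^*=R/\sqrt N$ give $|1-\Lambda|\le1/2$. Taking $x^*=0$ and using the independence of the batches gives, for every admissible law,
$$\Big(\sum_k\lambda_k\mathbb ET_k(Z)\Big)^2+\sum_k\lambda_k^2\operatorname{Var}T_k(Z)\le(\mu\varepsilon/\nu)^2,\tag{14}$$
where terms with $\lambda_k=0$ are omitted.

Now apply all the rules to a single batch, and set $\bar T=\Lambda^{-1}\sum_k\lambda_kT_k$. This is a rule, and it is $r$-resistant if every $T_k$ is. By (14) and the Cauchy–Schwarz inequality,
$$\mathrm{Bias}(\bar T)\le\frac{2\mu\varepsilon}\nu<\frac\Delta{1000},\qquad\mathrm{Rms}(\bar T)\le\frac{2\sqrt K\mu\varepsilon}\nu\le K\Big(\frac rm\Big)^q.$$
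This contradicts Theorem 1(ii) with $t=\ln K$, including its version for $\delta<2$.

Only the bounded laws (10) and zero noise are needed. The bound therefore also holds over compact boxes, provided the method is not tuned to the size of the box.

**Part (iii).** For (4), $\lambda_k=\mu\alpha_k\prod_{k<l<K}(1-\mu\alpha_l)\ge0$. Hence $\bar T$ is order-preserving, and the same argument applies with Theorem 1(iii). ∎

### E. Proof of Theorem 3

Let $\chi=\mu/2-q\beta/\gamma>0$. Reading (6) for real arguments, put
$$R_k=\frac{400\sqrt N\nu}{\chi}\,\Delta(ck^\beta,\ln k).$$
Then $\Delta(ck^\beta,\ln k)/\Delta(m_k,t_k)\to1$ and $R_k/R_{k+1}=1+(q\beta+o(1))/k$.

Let $B_k$ and $\Sigma_k$ be the bounds (13) at iteration $k$. We have
$$\theta_k:=\Big(1-\frac{\mu\alpha_k}2\Big)\frac{R_k}{R_{k+1}}=1-(\chi+o(1))\alpha_k,\qquad\frac{\alpha_kB_k}{R_{k+1}}=\Big(\frac\chi2+o(1)\Big)\alpha_k.$$
For all large $k$, it follows that
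$$0\le\theta_k\le1-\chi\alpha_k/2,\qquad \theta_k+\alpha_kB_k/R_{k+1}\le1.$$

The function $\psi(v)=(\|v\|-1)_+^2$ is the squared distance to the unit ball. Its gradient is $2$-Lipschitz, so $\mathbb E\psi(v+\zeta)\le\psi(v)+\mathbb E\|\zeta\|^2$ whenever $\mathbb E\zeta=0$.

Put $u_k=\|\mathbf x_k-x^*\|/R_k$ and $W_k=(u_k-1)_+^2$. Split $\epsilon_k$ into its conditional mean and a centered part. By (12), for all large $k$,
$$\begin{aligned}\mathbb E[W_{k+1}\mid\mathcal F_k]&\le\Big(\theta_ku_k+\frac{\alpha_kB_k}{R_{k+1}}-1\Big)_+^2+\frac{\alpha_k^2\Sigma_k^2}{R_{k+1}^2}\\&\le\Big(1-\frac{\chi\alpha_k}2\Big)W_k+O(k^{-7/4}\ln k).\end{aligned}$$

The last term is deterministic and summable. By the Robbins–Siegmund theorem [22], almost surely $W_k$ converges and $\sum_k\alpha_kW_k<\infty$. Since $\sum_k\alpha_k=\infty$, the limit is zero. Thus $\limsup_k u_k\le1$ a.s. ∎

### F. Proof of Lemma 4

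Fix $p\in[0,1]$. Let $M\hat G$ have the law $\mathrm{Bin}(M,G(p))$, and put $\hat p=G^{-1}(\hat G)$ and $p_1=M^{-1/(r+1)}$. We first show that
$$\|\hat p-p\|_{L^2}\le16\min\{p,1-p,64p_1\}.\tag{15}$$
Since $G(1-p)=1-G(p)$, we may assume $0<p\le1/2$. We use
$$G(p)\le4^rp^{r+1},\qquad G'(v)=(2r+1)\binom{2r}r\big(v(1-v)\big)^r\ge\big(4v(1-v)\big)^r.$$

Let $w=\max\{p,\hat p\}$. Consider the points $v$ lying between one half and three quarters of the way from $\min\{p,\hat p\}$ to $w$. They satisfy $v\ge w/2$ and $1-v\ge1/8$. Integrating $G'$ over them gives
$$|\hat G-G(p)|\ge\frac{|\hat p-p|}4\Big(\frac w4\Big)^r.\tag{16}$$

Using $w\ge|\hat p-p|$ in (16), and then Jensen's inequality,
$$\mathbb E(\hat p-p)^2\le16\big(\mathbb E|\hat G-G(p)|\big)^{2/(r+1)}\le16\big(2G(p)\big)^{2/(r+1)}\le256p^2.$$
Using $w\ge p$ instead,
$$\mathbb E(\hat p-p)^2\le16\Big(\frac4p\Big)^{2r}\frac{G(p)}M\le1024\,p_1^2\Big(\frac{64p_1}p\Big)^{r-1}.$$
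The first bound proves (15) for $p\le64p_1$, and the second proves it for $p\ge64p_1$.

By equivariance, we may take $F_i(x)=0$ and $\nu=1$. Let $S$ be the tail function of a block mean, and let $\hat G(y)$ be the fraction of the $M$ estimates that exceed $y$. Then $M\hat G(y)$ has the law $\mathrm{Bin}(M,G(S(y)))$. As in (9),
$$\tilde g_i=\int\big(G^{-1}(\hat G(y))-S(y)\big)\,dy.$$
Minkowski's inequality, (15) and Lemma 2 give $\|\tilde g_i\|_{L^2}\le32\sigma(64p_1)^q\le256\sigma p_1^q$. Finally, (8) with $n=2$ gives $\sigma\le6(r/m)^q$. ∎

### G. Proof of Theorem 4

**Part (i).** Let $E_j$ be the $L^2$ error after stage $j$, and let $a=q/(r+1)\le1/4$. By (12) with step $\mu/L^2$ and Lemma 4,
$$E_j\le\theta E_{j-1}+1536\,\frac\mu{L^2}\sqrt N\nu\,(r/m)^qM_j^{-a}.$$
Since $M_j\ge K\theta^{J-j}/(4\kappa^2)$,
$$E_J\le\theta^JR+1536\,\frac\mu{L^2}\sqrt N\nu\,\Gamma\,(4\kappa^2)^a\sum_{l\ge0}\theta^{(1-a)l}.$$
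The sum is at most $(1-\theta^{3/4})^{-1}\le8\kappa^2/3$, and $(4\kappa^2)^a\le\sqrt2\,\kappa^{1/(r+1)}$. This proves (i).

**Part (ii).** Put
$$p=\frac r{4mK^{1/(r+1)}},\qquad\rho=\min\Big\{\frac R{\sqrt N},\ \frac{\nu p^q}{2\mu}\Big\}.$$
For $v\in\{0,1\}^N$, take $\Omega=[-R,R]^N$ and
$$f_i(x,\xi_i)=\tfrac\mu2x_i^2-v_i\frac{\mu\rho}p\,\xi_ix_i,$$
where the $\xi_i$ are independent Bernoulli variables with mean $p$. The equilibrium is $\rho v$. Since $\mu\rho/p\le\frac12\nu p^{-1/\delta}$, comparison with (10) shows that the game belongs to $\mathcal G$.

Let $\mathcal E_i$ be the event that none of the $K$ batches of player $i$ contains more than $r$ ones. A union bound gives
$$\Pr(\mathcal E_i^c)\le K\binom m{r+1}p^{r+1}\le K\Big(\frac{emp}{r+1}\Big)^{r+1}\le\Big(\frac e4\Big)^{r+1}\le\frac12.$$

Let $v$ and $v'$ differ only in coordinate $i$. Run the algorithm on both games with the same Bernoulli variables and the same internal randomness. On $\mathcal E_i$, (1) shows that every estimate of player $i$ equals $\mu x_i$ in both runs, whichever rule is chosen. By induction, the two runs coincide on $\mathcal E_i$.

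The two equilibria differ by $\rho$ in coordinate $i$. The two mean square errors in that coordinate therefore sum to at least $\Pr(\mathcal E_i)\rho^2/2\ge\rho^2/4$. Averaging over $v$ and summing over $i$, we find a game with $\mathbb E\|\hat x-x^*\|^2\ge N\rho^2/8$. Since $p^q\ge\Gamma/2$, the claim follows. ∎
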